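# Client Geometry Determines the Cost of Partial Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When few clients take part in each round of federated learning, the server can reduce variance by letting an old update from one client stand in for similar clients. `ClusterFedVARP` does this with a fixed clustering, trading stale states against dissimilar cluster members. We determine how much *any* server can gain from client similarity. For every metric on the clients, the minimax number of rounds needed to find an $\varepsilon$-stationary point is $\frac{L\Delta}{\varepsilon^2}\big(1+\frac{\Psi(\varepsilon)}M\big)$ up to logarithmic factors. Here $M$ is the cohort size and $\Psi$ is an explicit function of the masses of metric balls. The lower bound allows unlimited server memory and local gradient steps. The upper bound is attained by a new server-side algorithm, `TreeFedVARP`. For populations of dimension $q>1$ we remove the logarithms: at fixed cohort size the complexity is $\Theta(\varepsilon^{-2-2q/(q+3)})$, and `ClusterFedVARP` itself is optimal. The exponent follows a different law below dimension one.

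## 1 Introduction

In cross-device federated learning (FL), the server hears from a small random cohort in each round. Jhunjhunwala et al. (2022) showed that the resulting variance is the leading term in the convergence bound of `FedAvg`. Their `FedVARP` removes it by storing one update per client, which is of little use when most clients are seen at most once. Their `ClusterFedVARP` shares one stored update among clients that metadata shows to be similar, and so remains useful in that regime.

Sharing has a price. Large clusters are refreshed often but describe their members poorly, while small clusters are accurate but stale. It was not known whether this tension belongs to the algorithm or to the problem. Hierarchies of clusters, nearest neighbors, combinations of client and cluster states, or local steps might all avoid it.

**Our Contributions.** We settle this question for smooth non-convex objectives.

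- We define a quantity $\Psi(\varepsilon)$ for an arbitrary client metric and prove that it bounds the round complexity of every server from below (Theorem 1).
- We propose `TreeFedVARP`, which matches this bound on every population up to logarithmic factors (Theorem 2). Each client receives one model and returns one gradient.
- We sharpen the analysis of `ClusterFedVARP` (Theorem 3) and show that it is minimax optimal up to constants on every population of dimension $q>1$ (Corollary 2). On these populations its trade-off is unavoidable.

To isolate participation error, we take local gradients to be exact and sample clients with replacement. The server knows the metric, just as `ClusterFedVARP` knows its clusters.

## 2 Problem Setup

We write $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Given a law $P$ on $[N]$ with full support, such as the uniform law, we minimize
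$$f(w)=\mathbb E_{z\sim P}f_z(w),\qquad w\in\mathbb R^d .$$

In each round the server chooses a model $w$, a number of local steps $\tau\ge1$, and a client learning rate $0<\eta_c\le1/(L\tau)$. Then $M$ clients are drawn independently from $P$. Each reports its identity and the result of Algorithm 1. We call one report a *contact*. The server may be randomized and may use its entire history.

> **Algorithm 1** `LocalGD`$(z,w,\tau,\eta_c)$
> 1. Set $w_0=w$ and $w_{k+1}=w_k-\eta_c\nabla f_z(w_k)$ for $0\le k<\tau$.
> 2. Return $(w-w_\tau)/(\eta_c\tau)$.

### 2.1 A Lower Bound for Every Server

**Assumption 1** (Smoothness and gap). Each $\nabla f_z$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Client similarity). For a pseudometric $\rho$ on $[N]$, we have $\|\nabla f_z(w)-\nabla f_{z'}(w)\|\le\rho(z,z')$ for all $z,z',w$.

The server knows the *population* $(P,\rho)$. Bounds on global and within-cluster heterogeneity correspond to a metric with two nonzero values.

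Let $R^*(\varepsilon)$ be the least worst-case expected number of rounds in which a server outputs $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$. The worst case is over all dimensions $d$ and all objectives satisfying both assumptions. The population is fixed.

Fix $\sigma\ge\max\{\varepsilon,\operatorname{diam}\rho\}$, and put
$$\ell=\ln(3\sigma/\varepsilon),\qquad m(z,r)=P\{z':\rho(z,z')\le r\}.$$

**Definition 1.** For $B\ge1$ and $p\in(0,1]$, client $z$ is *$(B,p,\varepsilon)$-isolated* if
$$m(z,s\varepsilon/p)<ps/B^2\qquad\text{for all }s\in[1,\sqrt B].$$
Call $p$ a *witness* for $B$ if these clients have mass at least $p$. Let $\Psi(\varepsilon)$ be the supremum of $1$ and all $B$ that have a witness.

**Remark 1.** If $m(z,r)=m(r)$ does not depend on $z$, it suffices to consider $p=1$, and
$$\Psi(\varepsilon)=\inf_{s\ge1}\max\Big\{s^2,\ \sqrt{s/m(s\varepsilon)}\Big\}.$$
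The first term is the cost of averaging out differences of size $s\varepsilon$. The second is the cost of finding recent updates from clients that close. Values $p<1$ account for minorities that are harder than the rest of the population.

We need one more parameter. Let $\kappa\ge1$ be an integer such that, for every $h\ge\varepsilon$, the clients can be partitioned into cells of diameter at most $\kappa h$ and the cells given $\kappa$ colors, with distinct cells of one color more than $2h$ apart. One can always take $\kappa=O(\log 2N)$ (Lemma 2). Throughout, we assume the accuracy is high enough that
$$L\Delta\ge C\kappa\sigma\varepsilon. \tag{1}$$

**Theorem 1** (Lower bound). *For every population and every $M\ge1$,*
$$R^*(\varepsilon)\ge\underbrace{c\,\frac{L\Delta}{\varepsilon^2}}_{\text{optimization}}+\underbrace{\frac{c}{\kappa^6\ell^2}\cdot\frac{L\Delta}{\varepsilon^2}\cdot\frac{\Psi(\varepsilon)}M}_{\text{partial participation}} .$$

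The proof is in Appendix B. The hard objective has a sequence of gates along one coordinate, each opened by a hidden vector. That vector is masked by client terms that vary at every scale, both across clients and along the coordinate. A term can be cancelled only by comparing reports that are close in both senses.

## 3 The TreeFedVARP Algorithm and its Convergence Analysis

### 3.1 Proposed TreeFedVARP Algorithm

Instead of keeping a recent state for every cluster, the algorithm keeps incomplete tables of geometrically increasing age and links them through chance matches. It uses $\tau=1$. For a large constant $C_0$, set
$$\delta=\frac{\varepsilon}{C_0\ell^3},\qquad \lambda=\ln\frac{3\sigma}\delta,\qquad B=\lfloor\Psi(\delta)\rfloor+1,\qquad T=\Big\lceil\frac{4L\Delta}{\delta\varepsilon}\Big\rceil .$$

**Groups.** Give each client the largest $p\in\{1,\frac12,\frac14,\dots\}$ at which it is not $(B,p,\delta)$-isolated. Take the smallest $s$ violating the inequality in Definition 1 and round it up to a power of two. Clients with the same pair $(p,s)$ form a group $G$.

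For each group put $r=s/p=2^{j_0}$. Let $2^J$ be the smallest power of two that is at least $\min\{4\sigma/\delta,\,8B\lambda/p\}$.

**Pools.** Choose a maximal set of centers in $G$ at pairwise distances greater than $2r\delta$. Assign every client within $2r\delta$ of a center, whether or not it is in $G$, to a nearest center. This gives pools $E_k$. Put $\pi_k=P(E_k)$ and $\gamma_k=P(E_k\cap G)$. Let $\bar u$ equal $\gamma_k/\pi_k$ on $E_k$ and zero outside the pools.

The following routines use fresh contacts at the model $w$.

- `Table`$(w,n)$ contacts $\mathrm{Poisson}(n)$ clients. A gradient from pool $k$ goes to slot $(k,l)$, $l\ge1$, with probability $a_k^{-1}(1-a_k^{-1})^{l-1}$, where $a_k=2+n\pi_k$. Each slot keeps its first gradient, so it is filled with probability
$$q_{kl}=1-\exp\big(-n\pi_ka_k^{-1}(1-a_k^{-1})^{l-1}\big).$$
- `Probe`$(\mathcal T,w,n',u)$ contacts $n'$ clients. For a client $z\in E_k$, it opens the first unopened slot $(k,l)$ of table $\mathcal T$. If that slot holds $g$, the client contributes $u(z)(\nabla f_z(w)-g)/q_{kl}$. All other clients contribute zero. The routine returns the average of the $n'$ contributions.
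- `Reset`$(w,n)$ obtains one gradient $g_0$ and then $\mathrm{Poisson}(n)$ more. With $\bar g_k$ the average of the latter from pool $k$, it returns
$$\sum_k\gamma_k\Big(g_0+\frac{\mathbf 1\{\text{pool }k\text{ was seen}\}}{1-e^{-n\pi_k}}(\bar g_k-g_0)\Big).$$

> **Algorithm 2** `TreeFedVARP`
>
> Set $w^{(0)}=0$. For $t=0,\dots,T-1$:
> 1. For each group $G$, with its own tables and vectors:
>    - If $2^J\mid t$, set $H_J\leftarrow\texttt{Reset}(w^{(t)},2^JB)$.
>    - For each $j=J,J-1,\dots,j_0$ with $2^j\mid t$, set $\mathcal T_j\leftarrow\texttt{Table}(w^{(t)},2^jB)$. If $j<J$, also set $H_j\leftarrow H_{j+1}+\texttt{Probe}(\mathcal T_{j+1},w^{(t)},2^jB,\bar u)$.
>    - If $(1/p)\mid t$, set $V_G\leftarrow H_{j_0}+\texttt{Probe}(\mathcal T_{j_0},w^{(t)},B/p,\mathbf 1_G)$.
> 2. Set $v^{(t)}=\sum_GV_G$ and $w^{(t+1)}=w^{(t)}-\frac\delta L\,v^{(t)}/\|v^{(t)}\|$, with $0/0=0$.
>
> Output $w^{(t)}$ for a uniformly random $t<T$.

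All contacts in one iteration use the same model, so they can be collected $M$ at a time.

**Comparison with SPIDER and SNVRG.** Normalized steps and nested reference points come from Fang et al. (2018) and Zhou et al. (2018). A binary tree of gradient differences appears in Asi et al. (2021). Those methods evaluate one sample at two models. Here each difference is formed from two independent contacts. Opening each slot only once keeps the differences unbiased, although the iterates depend on the table.

### 3.2 Convergence Analysis of TreeFedVARP

**Theorem 2** (Convergence of `TreeFedVARP`). *Under Assumptions 1 and 2, Algorithm 2 satisfies $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$. Its expected number of rounds is at most*
$$C\ell^{12}\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\Psi(\varepsilon)}M\Big).$$

The proof is in Appendix C.

**Corollary 1.** *For every population, up to factors polynomial in $\ell$ and $\log 2N$,*
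$$R^*(\varepsilon)\asymp\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\Psi(\varepsilon)}M\Big).$$

## 4 ClusterFedVARP and its Optimality

Partition the clients into clusters of masses $\pi_k$, and let $k(z)$ be the cluster of $z$. With $\tau=1$, `ClusterFedVARP` (Jhunjhunwala et al., 2022) keeps states $y_k$ and sets
$$v=\frac1M\sum_{i=1}^M\big(\nabla f_{z_i}(w)-y_{k(z_i)}\big)+\sum_k\pi_ky_k,\qquad w\leftarrow w-\eta v .$$
Each sampled cluster then stores the average of its new gradients. We initialize $y_k$ with the first gradient received from cluster $k$, holding the model at $0$ until all clusters have appeared.

**Theorem 3** (Convergence of `ClusterFedVARP`). *Suppose Assumption 1 holds, every $\pi_k\ge1/K$, and the gradients within each cluster have variance at most $\sigma_K^2$ at every $w$. If $\eta L\le\frac1{10}\min\{1,M/K^{2/3}\}$, then*
$$\frac1R\sum_{t<R}\mathbb E\|\nabla f(w^{(t)})\|^2\le\frac{2\Delta}{\eta R}+\frac{3\eta L\sigma_K^2}M .$$

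Call a population *$q$-dimensional* if
$$c_-(r/\sigma)^q\le m(z,r)\le c_+(r/\sigma)^q\qquad\text{for all }z\text{ and all }r\in[\varepsilon,\sigma].$$
An example is a fine uniform grid of metadata values in $[0,1]^q$ with $\rho=\sigma\|\cdot\|_\infty$. For such populations, constants may depend on $q$ and $c_\pm$, but not on $N$.

**Corollary 2** (Dimension law). *For a $q$-dimensional population with $q>1$,*
$$R^*(\varepsilon)=\Theta\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{(\sigma/\varepsilon)^{2q/(q+3)}}M\Big)\right),$$
*and `ClusterFedVARP` attains this with $\Theta((\sigma/\varepsilon)^{3q/(q+3)})$ clusters. For $0<q\le1$, the complexity is given up to powers of $\ell$ by the same formula with $q/2$ in place of $2q/(q+3)$, and `TreeFedVARP` attains it.*

Both proofs are in Appendix D.

**Remark 2.** Take $M=1$. Optimizing the number of clusters in Theorem 3 of Jhunjhunwala et al. gives the exponent $2q/(q+2)$ in place of ours. The resulting powers of $1/\varepsilon$ are as follows.

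| Dimension $q$ | $1/2$ | $1$ | $2$ | $3$ | $6$ |
|---|---|---|---|---|---|
| Earlier upper bound | $12/5$ | $8/3$ | $3$ | $16/5$ | $7/2$ |
| Minimax complexity | $9/4$ | $5/2$ | $14/5$ | $3$ | $10/3$ |

Methods that evaluate each client at two models achieve the power $3$ without metadata (Fang et al., 2018). A server with metadata and unmodified clients beats that guarantee when $q<3$, and cannot reach it when $q>3$.

## 5 Related Work

**Sharing Stored Gradients.** Hofmann et al. (2015) share SAGA states between neighbors and suggest the streaming setting as future work. Cluster or group structure is also used by Allen-Zhu et al. (2016), Bietti and Mairal (2017), Yuan et al. (2019), and Sokolov et al. (2026). The exponent $2/3$ in Theorem 3 is familiar from non-convex SAGA (Reddi et al., 2016) and SCAFFOLD (Karimireddy et al., 2020). Our contribution there is that the resulting trade-off is optimal among all servers.

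**Nearest-Neighbor Control Variates.** Leluc et al. (2023) integrate Lipschitz functions on $q$-dimensional spaces with error $n^{-1/2-1/q}$. A recent preprint (arXiv:2612.30759) attains the integration exponent in stochastic approximation, with a matching lower bound on its problem class. Integrating afresh at each step of our problem would cost $(\sigma/\varepsilon)^{2q/(q+2)}$ contacts per step. Corollary 2 shows that the optimal cost is polynomially smaller.

**Lower Bounds.** Hidden chains and random rotations are standard (Woodworth and Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). The closest construction is that of Peng et al. (2026), who prove the $\sqrt N$ lower bound for individually smooth finite sums by making each component weakly informative about a gate direction. These constructions are not designed for a prescribed metric on the components. Our mask is a multiscale sum of bump functions in the spirit of Assouad (1983).

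## 6 Conclusion

One geometric quantity describes, up to logarithms, what a server can gain from knowing which clients are similar. Above dimension one, a single well-chosen clustering already achieves the full gain. We have not optimized the logarithms in Corollary 1, and our hard instances have large model dimension. Unknown metrics and convex objectives are not treated here.

## A Notations and Basic Results

Symbols introduced in an appendix are local to it.

**Lemma 1.**

(a) *If some client is $(B,p,\varepsilon)$-isolated, then $\sqrt B\,\varepsilon/p<\sigma$.*

(b) *For $a\ge1$, we have $\Psi(\varepsilon)\le a^2\Psi(a\varepsilon)$.*

*Proof.* If (a) failed, $s=\sqrt B$ would give a ball of mass $1\ge ps/B^2$.

For (b), let $z$ be $(B,p,\varepsilon)$-isolated with $B\ge a^2$. For $1\le s\le\sqrt B/a$ we have $m(z,sa\varepsilon/p)<pas/B^2\le ps/(B/a^2)^2$. Thus $z$ is $(B/a^2,p,a\varepsilon)$-isolated. ∎

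**Lemma 2.** *One can take $\kappa=O(\log2N)$ in general, and $\kappa=O(1)$ for $q$-dimensional populations.*

*Proof.* We use ball carving (Linial and Saks, 1993). Among the available clients, grow a ball from radius $0$ in increments of $2h$, stopping when the next increment would at most double its cardinality. This takes at most $\log_2N$ increments. Make the ball a cell, set the next shell aside, and repeat. The cells obtained form one color and cover at least half of the available clients. Recurse on those set aside.

In the $q$-dimensional case, one cell suffices if $h>\sigma$. Otherwise take the Voronoi cells of a maximal set with pairwise distances greater than $2h$. They have diameter at most $4h$, and cells within $2h$ of each other have centers within $6h$. The radius-$h$ balls around the centers are disjoint, so each cell has at most $7^qc_+/c_-$ such neighbors. Color greedily. ∎

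## B Proof of the Lower Bound (Theorem 1)

We give the construction and intermediate results in B.1, deduce the theorem in B.2, and prove the intermediate results in B.3.

### B.1 Intermediate Lemmas

Let $\varepsilon'=C_1\kappa^2\varepsilon$ for a large constant $C_1$. The construction takes the following data:

- A number $p\in[\varepsilon/\sigma,1]$ and a set $A$ with $P(A)\ge p$ and $P\{z:\rho(z,A)\le\varepsilon'/p\}\le2p$.
- Scales $s_j=2^j$ for $0\le j\le J$, and bounds $m_j\ge\max_{z\in A}m(z,s_j\varepsilon'/p)$.
- Weights $\alpha_j>0$ with $\sum_j\alpha_j\le1$. We put $\omega_j=\alpha_js_j$ and $\omega_{-1}=1$.

**Functions of the client.** Set $h_j=s_j\varepsilon'/(3\kappa p)$. Let $\varphi$ be $(1-\rho(\cdot,A)/h_0)_+$ divided by its mean, and let $S=\{\varphi>0\}$. Then $\varphi\le1/p$, $\varphi$ is $1/(ph_0)$-Lipschitz, and $P(S)\le2p$.

At scale $j$, take the colored partition for $h_j$ and keep the cells that meet $S$. For such a cell $E$, let $\phi_E=(1-\rho(\cdot,E)/h_j)_+$. Its support lies within $3\kappa h_j$ of a point of $A$, so it has mass at most $m_j$. Supports of one color are disjoint.

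Within each color, order the cells by decreasing $\mathbb E\phi_E$ and call the first one *unpaired*. For every other cell $E$, with predecessor $E^-$, put
$$\beta_{j,E}=\phi_E-\frac{\mathbb E\phi_E}{\mathbb E\phi_{E^-}}\,\phi_{E^-}.$$
This function has mean zero, equals $1$ on $E$, is bounded by $1$ in absolute value, and is $2/h_j$-Lipschitz. Its support has mass at most $2m_j$. At any client, at most $2\kappa$ of these functions are nonzero per scale.

**Cutoffs.** Fix smooth functions with the following properties.

- $\chi$ is nonincreasing, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$. We put $\psi(v)=\chi(\|v\|)v$.
- $\Gamma$ is nondecreasing, vanishes on $(-\infty,0.4]$, and equals $1$ on $[0.6,\infty)$.
- $\Gamma_0$ is nondecreasing, vanishes on $(-\infty,0.2]$, is constant on $[0.8,\infty)$, and has $\Gamma_0'\ge1$ on $[0.4,0.6]$.
- $W$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $(-\frac12,\frac12)$.

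**The objectives.** A point consists of a *clock* $x_0\in\mathbb R$ and *blocks* $y,x_1,\dots,x_T\in\mathbb R^D$. Let $\Xi$ be a uniformly random matrix with orthonormal rows. Its rows are *gate vectors* $\theta_1,\dots,\theta_T$ and *mask vectors* $\xi_{j,E,l}$, one for each $\beta_{j,E}$ and each $1\le l\le\lceil T/s_j\rceil$.

For $t\in[T]$ put
$$a_t=\langle\theta_t,\psi(y)\rangle,\qquad b_t=\langle\theta_t,\psi(x_t)\rangle,\qquad g_t=\Gamma(b_t).$$
Set $b_0=0$, $g_t=1$ for $t\le0$, and $g_t=0$ for $t>T$. Define
$$V=\int_0^{x_0}\sum_{t\in\mathbb Z}(1-|u-t|)_+(1-2g_t)\,du,$$
$$U_z=C_2V-\sum_{t=1}^T\Gamma_0(b_t)-\sum_{t=1}^TW(x_0-t+\tfrac12)\Big[\varphi(z)g_{t-1}(3+a_t)+\Gamma(a_t)(3+b_t)+g_t(3+b_{t-1})\Big],$$
$$F_z=U_z+C_3\sum_{\text{blocks }v}(\|v\|-1)_+^2+\sum_{j,E,l}\frac{\omega_js_j}p\,\beta_{j,E}(z)\,\chi\big(|x_0/s_j-l|\big)\,\big\langle\xi_{j,E,l},\psi(y/s_j)\big\rangle .$$
We choose the constant $C_2$ large, and then $C_3$ large. The mean $F=\mathbb E_zF_z$ has $\varphi$ replaced by $1$ and has no mask terms. Since $|a_t|,|b_t|\le3$, each $U_z$ is nonincreasing in every $a_t$ and $b_t$.

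**Lemma 3.**

(a) *Each $F_z$ is $C\kappa/p$-smooth, $F(0)-\inf F\le CT$, and $\|\nabla F_z-\nabla F_{z'}\|\le C\kappa\rho(z,z')/(ph_0)$.*

(b) *If $b_T<0.2$, then $\|\nabla F\|>1/10$.*

Put $\gamma=20\varepsilon$ and $\nu=c_0pL/\kappa$, with $c_0$ small, and let
$$f_z(w)=\frac{\gamma^2}\nu F_z(\nu w/\gamma).$$
By Lemma 3(a), Assumption 2 holds for large $C_1$. Assumption 1 holds for some $T\asymp pL\Delta/(\kappa\varepsilon^2)$, which by (1) we can take to be a positive multiple of $4$. From now on we work with $F_z$. Its local step size $\eta=\nu\eta_c$ satisfies $\eta\tau\le c_0p/\kappa$.

Number the contacts in order, with clients $z_1,z_2,\dots$. A contact *reaches* gate $t$ if $\max\{a_t,b_t\}\ge0.2$ at one of its local iterates. Let $\mathrm{prog}_i$ be the largest gate reached in the first $i$ contacts, or $0$ if there is none.

**Lemma 4** (Local steps). *In contact $i$, each block $v$ has local iterates*
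$$v_k=\Pi_k(v_0+\Xi^\top\lambda^{(k)}),\qquad \Pi_k\in[\tfrac12,2],\qquad \|\lambda^{(k)}\|\le Cs_J,$$
*and all gate coordinates of $\lambda^{(k)}$ have size at most $1/100$. For block $x_t$, only coordinate $t$ can be nonzero, and it is zero if $t>\mathrm{prog}_i$. For block $y$, write $\lambda_i=\lambda^{(\tau)}$. Then:*

(a) *$\lambda_i[t]=0$ for $t\ge\mathrm{prog}_i+2$.*

(b) *If $\beta_{j,E}(z_i)=0$, then $\lambda^{(k)}[j,E,l]=0$ for all $k,l$. For each $(j,E)$, at most $8$ values of $l$ have $\lambda_i[j,E,l]\ne0$.*

(c) *Suppose the contact does not reach gate $t$. If $z_i\notin S$, then $\lambda_i[t]=0$. If $z_i$ lies in a paired cell $E$ of scale $j$, then $|\lambda_i[t]|\le\big|\lambda_i[j,E,\lceil t/s_j\rceil]\big|/\omega_j$.*

Let $e_t$ be the coordinate vector of gate $t$. Let $\Lambda_i$ be the span of $\lambda_1,\dots,\lambda_i$ and the $e_t$ with $t\le\mathrm{prog}_i$.

**Lemma 5** (Hiding). *Fix the number of contacts. For large $D$ and any server, the following holds with probability at least $0.99$, simultaneously for all $i$ and $t$. Suppose there is $u\perp\Lambda_{i-1}$ such that $\|u-e_t\|\le1/100$ and $u-e_t$ is supported on mask coordinates $(j,E,l)$ with $\beta_{j,E}(z_i)=0$. Then contact $i$ does not reach gate $t$.*

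On this event, Lemma 4(a) and the choice $u=e_t$ give
$$\mathrm{prog}_i\le\mathrm{prog}_{i-1}+1. \tag{2}$$

**Lemma 6.** *There is a constant $c_1>0$ such that, if $\bar b\ge1$ and*
$$\frac{\bar b}{\omega_J^2}+\kappa\bar b^2\sum_{j=0}^J\frac{s_jm_j}{p\,\omega_{j-1}^2}\le c_1, \tag{3}$$
*then $R^*(\varepsilon)\ge c\,\bar bL\Delta/(\kappa M\varepsilon^2)$.*

### B.2 Proof of Theorem 1

First give every client the objective $F$. Lemmas 3–5 apply with no masks and with $p=\kappa=1$, and a round now amounts to one contact. By (2) and Lemma 3(b), a point output after fewer than $T-1$ rounds has $\|\nabla f\|>2\varepsilon$, outside an event of probability $0.01$. Markov's inequality for the number of rounds gives the known bound
$$R^*(\varepsilon)\ge cL\Delta/\varepsilon^2. \tag{4}$$

Put $B=\Psi(\varepsilon')/2$. Lemma 1(b) gives $B\ge c\Psi(\varepsilon)/\kappa^4$, so (4) suffices if $B<4$.

Otherwise $B$ has a witness at accuracy $\varepsilon'$, since isolation persists when $B$ decreases. Choose a witness $p$ greater than half the supremum of all witnesses, and let $A$ be its set of isolated clients. By Lemma 1(a), $p\ge\varepsilon/\sigma$ and $B\le(\sigma/\varepsilon)^2$.

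If $z'$ is within $\varepsilon'/p$ of some $z\in A$ and $1\le s\le\sqrt B$, then $1+s/2\le\sqrt B$, and
$$m\big(z',s\varepsilon'/(2p)\big)\le m\big(z,(1+s/2)\varepsilon'/p\big)<2ps/B^2 .$$
These clients $z'$ therefore have mass at most $2p$, because otherwise $2p$ would be a witness.

Take $J=\lfloor\log_2\sqrt B\rfloor$, $m_j=ps_j/B^2$, and $\alpha_j=1/(J+1)$. The left side of (3) is at most
$$4\bar b(J+1)^2/B+4\kappa\bar b^2(J+1)^3/B^2 .$$
So (3) holds for $\bar b=cB/(\sqrt\kappa(J+1)^2)$, and this value satisfies $\bar b/\kappa\ge c\Psi(\varepsilon)/(\kappa^6\ell^2)$. If $\bar b<1$, then (4) suffices. Otherwise combine (4) with Lemma 6. ∎

### B.3 Proofs of the Intermediate Lemmas

**Proof of Lemma 3.** (a) The map $\psi$ and its first two derivatives are bounded independently of $D$. For $t\in[T]$, the coefficient of $g_t$ in $V$ lies in $[-2,0]$ and varies only when $|x_0-t|<1$. At most one $W$-term is active at any point. Hence the Hessian of $U_z$, where it exists, is a bounded block-diagonal matrix plus boundedly many blocks of norm at most $C/p$. The confinement term is $2C_3$-smooth.

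At most $12\kappa$ mask terms are active per scale, each with Hessian norm at most $C\alpha_j/p$. This proves smoothness.

The gap bound follows from $V\ge-(T+1)$ and the boundedness of the cutoffs.

Finally, the function multiplying $\varphi(z)$ has gradient norm at most $C$, and the function multiplying $\beta_{j,E}(z)$ has gradient norm at most $C\omega_j/p$. The Lipschitz constant in $z$ is therefore at most
$$\frac C{ph_0}+\sum_j\frac{C\kappa\omega_j}{ph_j}\le\frac{C\kappa}{ph_0}.$$

(b) Write $U=\mathbb E_zU_z$, and suppose $\|\nabla F\|\le1/10$ and $b_T<0.2$. Each block gradient of $U$ is bounded by a constant. For large $C_3$, every block therefore has norm less than $2$, where $\psi$ is the identity.

Move $x_t$ in the direction $\theta_t-x_t$, which has norm at most $3$. The confinement term does not increase, by convexity, and $b_t$ increases at rate $1-b_t$. Since $0.4/3>1/10$,
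$$\partial U/\partial b_t\le-1\quad\text{implies}\quad b_t>0.6 . \tag{5}$$
The same implication holds for $a_t$, because at a fixed clock value $U$ depends on $y$ through at most one $a_t$.

By (5) and the $\Gamma_0$-terms, no $b_t$ lies in $[0.4,0.6]$. Thus every $g_t$ is $0$ or $1$. Let $t=\lceil x_0\rceil$ and $u=x_0-t+\frac12$. Then
$$\partial V/\partial x_0=(\tfrac12-u)(1-2g_{t-1})+(\tfrac12+u)(1-2g_t).$$
This is $\pm1$ if $g_{t-1}=g_t$, and $\pm2u$ otherwise. The other terms of $\partial F/\partial x_0$ total at most $18\|W'\|_\infty$ in size. For large $C_2$ we conclude that $g_{t-1}\ne g_t$ and $|u|<\frac14$. So $W(u)=1$, and $t\in[T]$ because $g_T=0$.

If $(g_{t-1},g_t)=(0,1)$, then $t\ge2$ and $\partial U/\partial b_{t-1}\le-1$, contradicting (5). If $(g_{t-1},g_t)=(1,0)$, then $\partial U/\partial a_t\le-1$, so $a_t>0.6$. Hence $\partial U/\partial b_t\le-1$, again contradicting (5). ∎

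**Proof of Lemma 4.** We have
$$\nabla_v\langle\xi,\psi(v)\rangle=\chi(\|v\|)\xi+\chi'(\|v\|)\langle\xi,v\rangle v/\|v\| .$$
So the gradient in block $v$ at local step $k$ is $\mu_kv_k+\Xi^\top d_k$, where $|\mu_k|\le C\kappa/p$ and $\|d_k\|\le C\kappa s_J/p$. For block $y$,
$$d_k[t]=\chi(\|y\|)\frac{\partial U_z}{\partial a_t},\qquad d_k[j,E,l]=\frac{\omega_j}p\beta_{j,E}(z)\,\chi(|x_0/s_j-l|)\,\chi(\|y\|/s_j). \tag{6}$$
For block $x_t$, $d_k=\chi(\|x_t\|)(\partial U_z/\partial b_t)e_t$, which vanishes if $t>\mathrm{prog}_i$. All gate coordinates have size at most $C/p$.

Put
$$\Pi_k=\prod_{k'<k}(1-\eta\mu_{k'}),\qquad \lambda^{(k)}=-\eta\sum_{k'<k}d_{k'}/\Pi_{k'+1}.$$
The representation follows by induction, and its bounds follow from $\eta\tau\le c_0p/\kappa$.

Next,
$$\partial U_z/\partial a_t=-W(x_0-t+\tfrac12)\big[\varphi(z)g_{t-1}+\Gamma'(a_t)(3+b_t)\big].$$
This gives (a). In the setting of (c), $\Gamma'(a_t)=0$, so $|d_k[t]|\le\varphi(z)\chi(\|y\|)\mathbf 1\{x_0\in[t-1,t]\}$. By (6), for $z\in E$ this is at most $d_k[j,E,\lceil t/s_j\rceil]/\omega_j$. Summing with the positive weights $\eta/\Pi_{k+1}$ proves (c).

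The first claim in (b) follows from (6). For the second, let $k_1$ and $k_2$ be the first and last steps with $\|y_k\|<3s_j$. If there are none, there is nothing to prove. No coordinate of $d_k$ changes sign, so each coordinate of $\lambda^{(k)}$ is monotone in $k$. Since $\Xi^\top$ is an isometry, for $k_1\le k\le k_2$,
$$\|y_k/\Pi_k-y_{k_1}/\Pi_{k_1}\|\le\|y_{k_2}/\Pi_{k_2}-y_{k_1}/\Pi_{k_1}\|\le12s_j .$$
Thus $\|y_k\|\le36s_j$ on this interval. Also $|\partial F_z/\partial x_0|\le C\kappa(1+\|y\|)/p$. For small $c_0$, the clock therefore travels at most $s_j$ between steps $k_1$ and $k_2$. By (6), at most $8$ values of $l$ contribute. ∎

**Proof of Lemma 5.** Condition on the server's randomness and on the clients. At contact $i$, reveal $\Xi v$ for each block $v$ of the model, and then reveal $\Xi^\top$ on $\Lambda_i$. Because $\Xi\Xi^\top=I$, the first revelation determines all clock values and all coefficients in Lemma 4, and hence $\Lambda_i$. The second then determines the report.

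At any stage, let $\mathcal W$ be the span of the blocks processed so far and the revealed vectors $\Xi^\top\lambda$. The conditional law of $\Xi$ is invariant under rotations of $\mathbb R^D$ that fix $\mathcal W$ pointwise. This follows by induction: $\Xi v$ is unchanged by rotations fixing $v$, and conditioning on the equivariant vector $\Xi^\top\lambda$ preserves invariance under its stabilizer.

Whenever a block lies outside the current $\mathcal W$, record its normalized component orthogonal to $\mathcal W$. This produces orthonormal vectors $o_1,o_2,\dots$. If $\Xi$ has $n_0$ rows, invariance gives $\mathbb E\|\Xi o_l\|^2\le n_0/(D-n_1)$, where $n_1$ bounds $\dim\mathcal W$ independently of $D$. Hence, for any $\zeta\in(0,\frac12)$ and large $D$, we have $\sum_l\|\Xi o_l\|^2\le\zeta^2$ with probability at least $0.99$.

Work on this event. A model block at contact $i$ has the form $v_0=v'+\Xi^\top\lambda$, with $v'\in\operatorname{span}\{o_l\}$ and $\lambda\in\Lambda_{i-1}$. We have $\|\Xi v'\|\le\zeta\|v'\|$. Projecting orthogonally to the rows of $\Xi$ gives $\|v_0\|\ge\|v'\|/2$. So $|u^\top\Xi v_0|\le4\zeta\|v_0\|$.

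Consider a local iterate $v_k$ of this block. If $\|v_k\|>3$, then $\psi(v_k)=0$. Otherwise $\|v_0\|\le6+Cs_J$, and we choose $\zeta$ so that $|u^\top\Xi v_0|\le1/100$. The support condition and Lemma 4 give $|u^\top\lambda^{(k)}|=|\lambda^{(k)}[t]|\le1/100$. Therefore
$$|\langle\theta_t,v_k\rangle|\le|u^\top\Xi v_k|+\tfrac3{100}\le2\big(\tfrac1{100}+\tfrac1{100}\big)+\tfrac3{100}<0.2 .\qquad∎$$

**Proof of Lemma 6.** Let $n=\lceil\bar b/p\rceil$ and $Q=nT/4$. Consider a server that uses at most $Q/(10M)$ rounds in expectation. Run it for exactly $nT$ contacts, truncating it or repeatedly sending its output as necessary. With probability at least $0.9$, its output has been sent by contact $Q$.

*Windows and collisions.* For even $t\in\{2,\dots,T+2\}$, let $i_t=\min\{i\ge0:\mathrm{prog}_i\ge t-2\}$. For even $t\le T$, the *window* of $t$ is $(i_t,i_t+n]$ if $i_t\le Q$, and is empty otherwise. Membership of $i$ in a window is determined before $z_i$ is drawn.

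Let $i$ be in the window of $t$, with $z_i\in S$. Let $E$ be its cell at scale $j$, and put $\iota=(j,E,\lceil t/s_j\rceil)$. Say that $(t,i)$ *collides at scale $j$* if one of the following holds:

1. $E$ is unpaired.
2. $\beta_{j,E}(z_{i'})\ne0$ for some $i<i'\le i+n$.
3. $\lambda_{i'}[\iota]\ne0$ for some $i'<i$.

Let $X_{t,i}=\omega_j^{-2}$ for the largest scale $j$ without a collision, taking $j=-1$ if there is none. Let $X_{t,i}=0$ if $z_i\notin S$. Call $t$ *safe* if the sum of $X_{t,i}$ over its window is at most $10^{-4}$.

*Most gates are safe.* At scale $j$, the expected numbers of collisions of types 1 and 2 are at most $nT\kappa m_j$ and $4n^2Tpm_j$.

For type 3, call $(E,l)$ *touched* if $\lambda_{i'}[j,E,l]\ne0$ at some contact. Condition on the past before each $z_i$, and then enlarge the touched set to its final value. Each $l$ serves at most $s_j$ gates, so the expected count is at most
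$$ns_j\,\mathbb E\sum_{(E,l)\text{ touched}}P(E\cap S)\le ns_j\cdot8nT\sum_EP(\beta_{j,E}\ne0)\,P(E\cap S)\le32n^2Tps_jm_j .$$
The first inequality uses Lemma 4(b).

We also have
$$X_{t,i}\le\mathbf 1\{z_i\in S\}\,\omega_J^{-2}+\sum_j\omega_{j-1}^{-2}\,\mathbf 1\{\text{collision at scale }j\}.$$
Since $np\le2\bar b$, condition (3) gives $\mathbb E\sum_{t,i}X_{t,i}\le Cc_1T$. For small $c_1$, with probability at least $0.8$, fewer than $T/4$ of the $T/2$ even gates are unsafe.

*Safe gates are slow.* Work on the event of Lemma 5, and let $t$ be safe with $i_t\le Q$. By (2), $\mathrm{prog}_{i_t}=t-2$. We show by induction that $\mathrm{prog}_i<t$ throughout the window.

Assume this before contact $i$. Let $I$ be the set of earlier contacts $i'$ with $\lambda_{i'}[t]\ne0$. By Lemma 4(a,c), these lie in the window and have $z_{i'}\in S$. By safety, each has a collision-free scale. Let $\iota_{i'}$ be its coordinate at the largest such scale. Lemma 4(c) gives $\lambda_{i'}[\iota_{i'}]\ne0$. By the absence of collisions, every other contact up to $i$ has a zero in this coordinate. In particular, these coordinates are distinct. Hence
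$$u=e_t-\sum_{i'\in I}\frac{\lambda_{i'}[t]}{\lambda_{i'}[\iota_{i'}]}\,e_{\iota_{i'}}$$
is orthogonal to $\Lambda_{i-1}$, and $\|u-e_t\|^2\le\sum_{i'}X_{t,i'}\le10^{-4}$. The absence of type 2 collisions gives the support condition of Lemma 5. So contact $i$ does not reach gate $t$, and (2) completes the induction. Thus $i_{t+2}>i_t+n$.

*Conclusion.* If $\mathrm{prog}_Q=T$ and more than $T/4$ gates are safe, then $Q\ge i_{T+2}>nT/4=Q$, which is impossible. So with probability at least $1-0.1-0.2-0.01=0.69$, the output has $b_T<0.2$. Lemma 3(b) then gives $\|\nabla f(\hat w)\|>2\varepsilon$. For some fixed $\Xi$, the server therefore has $\mathbb E\|\nabla f(\hat w)\|>\varepsilon$. Hence
$$R^*(\varepsilon)\ge\frac Q{10M}\ge\frac{c\,\bar bL\Delta}{\kappa M\varepsilon^2}.\qquad∎$$

## C Convergence Result for TreeFedVARP (Theorem 2)

### C.1 Intermediate Lemmas

Fix a group $G$. Put $\mu=ps/(2B^2)$, $f_G=\mathbb E[\mathbf 1_G(z)f_z]$, and $h=\mathbb E[\bar u(z)f_z]$.

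**Lemma 7.** *There are $O(\lambda^2)$ groups. Each has $P(G)\le2p$, $s\le2\sqrt B$, and $r\le2^J$. Its pools have diameter at most $4r\delta$ and mass at least $\mu$.*

**Lemma 8.** *Suppose a table of size $n$ is built at $w'$ and is probed by at most $n$ clients in total. Consider a call $\texttt{Probe}(\mathcal T,w,n',u)$ with $u\in\{\bar u,\mathbf 1_G\}$ and $L\|w-w'\|\le a\delta$, where $a$ is deterministic. It estimates $\mathbb E_z[u(z)\nabla f_z(w)]-\nabla h(w')$ with mean squared error at most*
$$\frac{2p}{n'}\Big(4+\frac6{n\mu}\Big)(4r+a)^2\delta^2 .$$

**Lemma 9.** *$\texttt{Reset}(w,2^JB)$ estimates $\nabla h(w)$ with mean squared error at most $C\delta^2$.*

### C.2 Proof of Theorem 2

Table $\mathcal T_{j+1}$ is probed by at most $2\cdot2^jB$ clients, and $\mathcal T_{j_0}$ by at most $s\cdot B/p=rB$ clients. So Lemma 8 applies to every probe.

The probe defining $H_j$ has $a=2^j\ge r$. Its mean squared error is at most
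$$C\delta^2\Big(\frac{p2^j}B+\frac p{B^2\mu}\Big)\le C\delta^2\Big(\frac{p2^j}B+1\Big).$$
The probe defining $V_G$ has $a=r$ and $n\mu=s^2/(2B)$. Its mean squared error is at most $C\delta^2(s^2/B+1)\le C\delta^2$.

The quantities estimated by the reset and the probes telescope to $\nabla f_G$ at the last refresh of $V_G$. Since $f_G$ is $2pL$-smooth, this gradient changes by at most $2\delta$ before the next refresh. We add root mean squared errors, using $p2^J/B\le16\lambda$ and $J=O(\lambda)$, to get $\mathbb E\|V_G-\nabla f_G(w^{(t)})\|\le C\lambda\delta$. Summing over groups gives
$$\mathbb E\|v^{(t)}-\nabla f(w^{(t)})\|\le C\lambda^3\delta\le\varepsilon/8 .$$
The last inequality holds for large $C_0$, because $\lambda\le(4+\ln C_0)\ell$.

For any vectors $g$ and $v$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Smoothness and telescoping now give
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^{(t)})\|\le\frac{L\Delta}{\delta T}+\frac\varepsilon4+\frac\delta2\le\varepsilon .$$

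By (1), $T\ge2^J$ for every group. Each level of each group therefore uses $O(BT)$ contacts in expectation. The expected number of rounds is at most $T(1+C\lambda^3B/M)$. Finally, $T\le C\ell^3L\Delta/\varepsilon^2$, and $B\le C\ell^6\Psi(\varepsilon)$ by Lemma 1(b). ∎

### C.3 Proofs of the Intermediate Lemmas

**Proof of Lemma 7.** No client is isolated when $p\le\delta/\sigma$, so every assigned $p$ exceeds $\delta/(2\sigma)$. Before rounding, $s$ is at most both $\sqrt B$ and $\max\{1,p\sigma/\delta\}$, because balls of radius $\sigma$ have mass one. Hence $r\le\min\{4\sigma/\delta,2\sqrt B/p\}\le2^J$, and there are $O(\lambda^2)$ pairs $(p,s)$.

If $p<1$, every member of $G$ is $(B,2p,\delta)$-isolated. Since $B>\Psi(\delta)$, these clients have mass less than $2p$.

Each pool lies within $2r\delta$ of its center and contains the ball of radius $r\delta$ around it. That ball has mass at least $\mu$ by the choice of $s$. ∎

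**Proof of Lemma 8.** By Poisson splitting, the slots are independent, and a filled slot of pool $k$ holds $\nabla f_{z'}(w')$ with $z'\sim P(\cdot\mid E_k)$. The iterates depend on a table only through its opened slots. So each newly opened slot has this same law, conditionally on everything used before.

Both choices of $u$ satisfy $0\le u\le1$ and $\mathbb E[u\mathbf 1_{E_k}]=\gamma_k$. Every contribution therefore has the claimed conditional mean, and the centered contributions are martingale differences. Each has second moment at most $(4r+a)^2\delta^2\,\mathbb E[u(z)/q_{kl}]$.

Given $z\in E_k$, the number $l-1$ is binomial, with at most $n$ trials and success probability $\pi_k$. Thus
$$\mathbb E(1-a_k^{-1})^{-(l-1)}\le\Big(1+\frac{\pi_k}{a_k-1}\Big)^n\le e .$$
Since $1/(1-e^{-x})\le1+1/x$, we obtain $\mathbb E[1/q_{kl}]\le1+ea_k/(n\pi_k)\le4+6/(n\mu)$. The result follows from $\sum_k\gamma_k\le2p$. ∎

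**Proof of Lemma 9.** Put $n=2^JB$. Given $w$ and $g_0$, the pool terms are independent and their sum is unbiased. For $Y\sim\mathrm{Poisson}(x)$,
$$\mathbb E\frac{\mathbf 1\{Y\ge1\}}Y\le2\,\mathbb E\frac{\mathbf 1\{Y\ge1\}}{Y+1}=\frac{2\Pr(Y\ge2)}x\le\frac{2(1-e^{-x})^2}x .$$
The variance is therefore at most
$$\sum_k\frac{32\gamma_k^2r^2\delta^2}{n\pi_k}+\sigma^2\sum_k\frac{\gamma_k^2}{e^{n\pi_k}-1}.$$

Since $\gamma_k\le\pi_k$ and $n\ge rB$, the first term is at most $64s\delta^2/B\le128\delta^2$.

If $2^J\ge4\sigma/\delta$, then $e^x-1\ge x^2/2$ bounds the second term by $4p\sigma^2/(n^2\mu)\le\delta^2$. Otherwise $2^J\ge8B\lambda/p$, so $n\mu\ge4\lambda$, and the second term is at most $\sigma^2/(e^{4\lambda}-1)\le\delta^2$. ∎

## D Convergence Result for ClusterFedVARP (Theorem 3)

### D.1 Intermediate Lemma

Let $u_k$ be the model at which $y_k$ was last refreshed. Define
$$G_t=\mathbb E\|\nabla f(w^{(t)})\|^2,\qquad D_t=\mathbb E\sum_k\pi_k\|w^{(t)}-u_k\|^2,\qquad \vartheta=\tfrac12\min\{1,M/K\}.$$
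Checking the cases $M\le K$ and $M>K$, the step-size condition implies
$$\eta^2L^2\le M\vartheta/40,\qquad 20\eta^3L^3\le0.08\,M\vartheta^2. \tag{7}$$

**Lemma 10.** *We have*
$$\mathbb E\|v^{(t)}\|^2\le G_t+\frac{3\sigma_K^2+2L^2D_t}M,\qquad D_{t+1}\le\Big(1-\frac\vartheta4\Big)D_t+\frac{5\eta^2}\vartheta G_t+\frac{11\eta^2\sigma_K^2}M .$$

### D.2 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Since $D_0=0$, Lemma 10 and (7) give
$$L^2\sum_{t<R}D_t\le\frac{20\eta^2L^2}{\vartheta^2}\sum_{t<R}G_t+1.1\,\sigma_K^2R .$$
The direction $v^{(t)}$ is unbiased. By smoothness, Lemma 10, and (7),
$$\eta\sum_{t<R}G_t\le\Delta+\frac{L\eta^2}2\sum_{t<R}\mathbb E\|v^{(t)}\|^2\le\Delta+0.13\,\eta\sum_{t<R}G_t+\frac{2.6L\eta^2\sigma_K^2R}M .$$
Rearranging proves the theorem. ∎

**Proof of Corollary 2.** By Lemma 2, $\kappa=O(1)$. Put $s_*=(\sigma/\varepsilon)^{q/(q+3)}$.

*Upper bound for $q>1$.* Use the Voronoi cells of a maximal set with pairwise distances greater than $2s_*\varepsilon$. They have mass $\Theta(s_*^{-3})$, so we may take $K=\Theta(s_*^3)$ and $\sigma_K=4s_*\varepsilon$. Choose the largest allowed $\eta\le M\varepsilon^2/(6L\sigma_K^2)$ and output a random iterate. Theorem 3 gives accuracy $\varepsilon$ within
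$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{K^{2/3}+\sigma_K^2/\varepsilon^2}M\Big)\Big)=O\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{s_*^2}M\Big)\Big)$$
rounds. Initialization takes $O(K\log2K)=O(s_*^2\sigma/\varepsilon)$ expected contacts, which is absorbed by (1).

*Lower bound for $q>1$.* In Lemma 6 take $p=1$, $A=[N]$, and $J=\lfloor\log_2s_*\rfloor$. Set $m_j=Cs_j^qs_*^{-q-3}$ and $\alpha_j=c(s_j/s_J)^{(q-1)/4}$. The left side of (3) is at most
$$\frac{C\bar b}{s_*^2}+\frac{C\bar b^2}{s_*^4}\sum_j(s_j/s_J)^{(q-1)/2}.$$
The sum is bounded because $q>1$, so (3) holds for $\bar b=cs_*^2$. Combine Lemma 6 with (4), using (4) alone if $\bar b<1$.

*The case $q\le1$.* If some client is isolated, then $s=1$ and Lemma 1(a) give $c_-(\varepsilon/\sigma)^q<B^{-2}$. Conversely, if $c_+(\varepsilon/\sigma)^q<B^{-2}$, then all clients are $(B,1,\varepsilon)$-isolated, since $s^q\le s$. Thus $\Psi(\varepsilon)=\Theta((\sigma/\varepsilon)^{q/2})$, and Theorems 1 and 2 apply. ∎

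### D.3 Proof of the Intermediate Lemma

Let $\bar f_k$ be the mean objective of cluster $k$. Put $e_k=\nabla\bar f_k(w)-y_k$ and $\bar e=\sum_k\pi_ke_k$. Refresh times depend only on cluster labels, so $\mathbb E\|y_k-\nabla\bar f_k(u_k)\|^2\le\sigma_K^2$. Hence
$$\mathcal E_t:=\mathbb E\sum_k\pi_k\|e_k\|^2\le2\sigma_K^2+2L^2D_t .$$
Independence within the cohort gives $\mathbb E\|v\|^2\le G_t+(\sigma_K^2+\mathcal E_t)/M$. This proves the first claim.

Let $I_k$ indicate that cluster $k$ is not sampled, and put $q_k=1-(1-\pi_k)^M\ge\vartheta$. The displacement $d_k=w-u_k$ becomes $I_kd_k-\eta v$. Although $I_k$ and $v$ are dependent, conditioning on $I_k=1$ gives, for the expectation $\mathbb E_t$ over the current round,
$$\mathbb E_t[I_kv]=(1-q_k)\nabla f(w)+\pi_k(1-\pi_k)^{M-1}(\bar e-e_k).$$
The last coefficient is at most $q_k/M$. Young's inequality then yields
$$\mathbb E_t\|I_kd_k-\eta v\|^2\le\Big(1-\frac{q_k}2\Big)\|d_k\|^2+\frac{4\eta^2}{q_k}\|\nabla f(w)\|^2+\frac{4\eta^2q_k}{M^2}\|e_k-\bar e\|^2+\eta^2\mathbb E_t\|v\|^2 .$$
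Averaging over $k$ and taking expectations,
$$D_{t+1}\le\Big(1-\frac\vartheta2\Big)D_t+\frac{5\eta^2}\vartheta G_t+\frac{\eta^2(\sigma_K^2+5\mathcal E_t)}M .$$
Substituting the bound on $\mathcal E_t$ and using (7) proves the second claim. ∎
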